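# The Size and Complexity of Randomized Solutions in Risk-Averse Distributionally Robust Optimization: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization can reduce worst-case risk in mixed-integer distributionally robust optimization. When risk is measured by the expected value and the cost is affine in the $n$ decision variables, it is enough to randomize among $n+1$ decisions. We determine exactly which law-invariant convex risk measures share this property. If the risk measure depends only on the mean and the largest possible cost, then $n+1$ decisions always suffice. For every other one, including conditional value-at-risk at any level in $(0,1)$, there are unconstrained binary problems with affine costs in which every optimal strategy uses all $2^n$ decisions. For the same risk measures, deciding whether randomization has any value under a mean–support ambiguity set is EXP-hard, and a threshold version is EXP-hard for Wasserstein balls. Polynomial-time algorithms are therefore ruled out without any unproven assumption. As a consequence, the randomized risk-neutral two-stage problem is EXP-complete, even with a single recourse variable. The lower bounds concern exact or exponentially accurate solutions.

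## 1 Introduction

In distributionally robust optimization (DRO), a decision is judged by its risk under the least favorable distribution in an ambiguity set. Delage et al. (2019) showed that, when the feasible set is not convex, a lottery over decisions can be strictly better than every single decision. To use such a lottery, one must be able to compute it, and it should involve few decisions.

Delage and Saif (2022) addressed both requirements for the worst-case expected cost. They proved that an optimal strategy with $n+1$ atoms exists when the cost is affine in the decision, and they designed column generation algorithms for single- and two-stage problems. They left open whether a similar bound holds for convex costs, whether optimal strategies are finitely supported under other risk measures, and how to compute them for measures such as conditional value-at-risk (CVaR) and expectiles.

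This paper studies these questions for all law-invariant convex risk measures at once. Finite support always holds, by a short argument. Small support turns out to be exceptional. Call a risk measure *mean–max* if it depends only on the mean and the essential supremum of the cost. Our contributions are as follows.

- **Support size.** For affine costs, $n+1$ atoms always suffice if the risk measure is mean–max. For every other risk measure, all $2^n$ binary decisions may be needed. Exponentially many may be needed just to improve on the best deterministic decision (Theorem 1).
- **Complexity.** For bi-affine costs and mean–support ambiguity sets, randomization has no value if the risk measure is mean–max. For every other risk measure, it is EXP-hard to decide whether it has value. A threshold problem is EXP-hard for Wasserstein balls (Theorem 2). The feasible set is $\{0,1\}^n$, and no smoothness or computability of the risk measure is assumed.
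- **Applications.** The randomized two-stage problem of Delage and Saif is EXP-complete, and their bound of $n+1$ fails for convex costs by the largest possible margin (Corollary 1). Under mean–support ambiguity, EXP-hardness and the need for large supports also carry over to the risk-averse assignment problem (Corollary 2).

Section 2 reviews earlier work and Section 3 gives a small example. Section 4 states the main results, Section 5 builds the hard instances, and Section 6 gives the applications. Section 7 concludes. All proofs are in Appendix A.

**Remark 1.** The gaps in our instances are only guaranteed to be inverse exponential in the input size, and we claim no hardness at fixed accuracy. For CVaR at level $\alpha$, such a restriction on the support bounds is unavoidable. With affine costs in $[0,1]$, uniform convergence over half-spaces shows that $O(n/((1-\alpha)\epsilon)^2)$ samples from an optimal strategy give an $\epsilon$-optimal one, as in Althöfer (1994).

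**Notation.** We write $\delta_t$ for a point mass and $*$ for convolution. For a law $\lambda$ on $\mathbb R$, we set $\bar\lambda(t):=\lambda((t,\infty))$. We write $\lambda\le_{cx}\lambda'$ if $\int\phi\,d\lambda\le\int\phi\,d\lambda'$ for all convex $\phi$. For $S\subseteq\{1,\dots,k\}$, let $\chi_S(y):=\prod_{i\in S}y_i$. EXP is the class of problems decidable in time $2^{\mathrm{poly}(N)}$ on inputs of length $N$.

## 2 Related Work

Positive results on randomized robust optimization rely mostly on linearity. With an affine cost and an expected-value objective, a strategy matters only through its mean. This fact underlies the support bound of Delage and Saif (2022), the regret algorithms of Mastin et al. (2015), and the min–max–min results of Buchheim and Kurtz (2017). Kawase and Sumita (2019) give approximation algorithms for finitely many scenarios.

The closest work on risk aversion is that of Sadana and Delage (2020). They minimize worst-case CVaR in a network interdiction game by spatial branch and bound with column generation, motivated by the expectation that few plans are needed. We do not study their particular game, but we show that this expectation fails for worst-case CVaR in general. Gangwani and Sinha (2026) give complexity and approximate small-support results for explicit games with coherent risk measures. There, risk is measured after averaging over the mixed strategies, so the risk created by randomizing is not counted.

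Zero-sum games whose payoffs are computed by arbitrary circuits are EXP-hard to solve exactly (Feigenbaum et al. 1995; see also Fortnow et al. 2008). Our payoffs are bi-affine, so their risk-neutral versions are small linear programs. The hardness is created by the risk measure.

We use several known tools: the representation of Kusuoka (2001), the comonotone bound of Meilijson and Nádas (1979), small-bias sets (Alon et al. 1992), and the interactive proofs for EXP of Fortnow and Lund (1993). Our interpolation nodes are placed at squares, as in the dual polynomial of Špalek (2008). Section 5.3 uses occupation measures (Manne 1960), and is in the spirit of the universality of marginal problems (De Loera and Onn 2006).

## 3 Illustrative Example

Let $y\in\{-1,1\}^2$ and let the cost be $\xi_0+\xi_1y_1+\xi_2y_2$. It is known only that $\xi\in[-1,1]^3$ and $\mathbb E[\xi]=0$. Every strategy has expected cost zero. Suppose instead that risk is the mean of the worst half of the outcomes. For a symmetric cost $Z$, this equals $\mathbb E|Z|$.

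Given a strategy $p$, let $y^*$ be its most likely decision, and let $\xi=\pm(1,y_1^*,y_2^*)$ with a fair sign. The cost is symmetric. Its absolute value is $3$ when $y^*$ is drawn and $1$ otherwise. The worst-case risk is thus at least
$$1+2\max_y p(y).$$
Under the uniform strategy, the cost is always dominated in convex order by a sum of three independent signs, whose risk is $3/2$.

A deterministic decision therefore has risk $3$, a strategy with $n+1=3$ atoms has risk at least $5/3$, and the unique optimal strategy uses all four decisions. We will show that every risk measure that is not mean–max can penalize non-uniformity in this way, in every dimension.

## 4 A Dichotomy for Randomized Solutions

Throughout, $\rho$ is a law-invariant convex risk measure on the bounded random variables of a standard atomless probability space. That is, $\rho$ is real-valued, monotone and convex, depends only on the law of its argument, and satisfies $\rho(Z+c)=\rho(Z)+c$ and $\rho(0)=0$. We also write $\rho(\lambda)$ for a law $\lambda$.

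Let $\mathcal X\ne\emptyset$ be the intersection of a polytope with $\mathbb Z^{n_1}\times\mathbb R^{n_2}$, where $n=n_1+n_2$. Let $\mathcal D$ be a nonempty set of distributions on a compact set $\Xi$, and let the cost $h(x,\xi)$ be continuous. The worst-case risk of a distribution $p$ on $\mathcal X$ is
$$\mathcal R(p):=\sup_{F\in\mathcal D}\rho\big(h(X,\xi)\big),\qquad (X,\xi)\sim p\times F.$$
The deterministic value, the randomized value and the value of randomized solutions are
$$v_d:=\inf_{x\in\mathcal X}\mathcal R(\delta_x),\qquad v_r:=\inf_p\mathcal R(p),\qquad \mathrm{VRS}:=v_d-v_r .$$

The question of finite support is settled by combining the conditioning argument of Delage and Saif (2022, Proposition 3) with the increasing convex order.

**Proposition 1.** *If $h$ is convex in $x$, then for every $\rho$ there is an optimal strategy with at most one atom for each feasible value of the integer variables.*

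For binary problems this bound is $2^n$. Whether it can be improved depends on the following property.

**Definition 1.** *The risk measure $\rho$ is mean–max if $\rho(Z)=\rho(Z')$ whenever $\mathbb E[Z]=\mathbb E[Z']$ and $\operatorname{ess\,sup}Z=\operatorname{ess\,sup}Z'$.*

Convex combinations of the mean and the essential supremum are mean–max. Among risk measures that are continuous under bounded almost sure convergence, only the mean is. To see this, consider a cost equal to $\pm r$ with vanishing probability and to $0$ otherwise. In particular, CVaR at a level in $(0,1)$, risk-averse expectiles and entropic risk are not mean–max.

Our lower bounds hold for a narrow class of instances.

**Definition 2.** *An instance is elementary if its data are rational, $\mathcal X=\{0,1\}^n$, the cost $h$ is affine in each of $x$ and $\xi$, the set $\Xi$ is a box cut by one budget inequality $\sum_{i\in J}\xi_i\le\Gamma$, and $\mathcal D$ is of one of two types:*

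1. *a mean–support set, which consists of all distributions on $\Xi$ with a given mean;*
2. *a Wasserstein ball, which consists of all distributions on $\Xi$ within a given type-1 distance, for the $\ell_1$-norm, of the empirical distribution of a given list of points.*

**Theorem 1.**

*(a) If $\rho$ is mean–max and $h$ is affine in $x$, then for all $\mathcal X$ and $\mathcal D$ some optimal strategy has at most $n+1$ atoms.*

*(b) If $\rho$ is not mean–max, then for every $n$ and either type of ambiguity set there is an elementary instance of size polynomial in $n$ in which every optimal strategy has $2^n$ atoms.*

*(c) If $\rho$ is not mean–max, then for every $k$ there is an elementary mean–support instance of size polynomial in $k$, with $n=2k+1$ and $\mathrm{VRS}>0$, in which every $p$ with $\mathcal R(p)<v_d$ has at least $2^k$ atoms.*

**Theorem 2.**

*(a) If $\rho$ is mean–max, then $\mathrm{VRS}=0$ in every elementary mean–support instance.*

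*(b) If $\rho$ is not mean–max, it is EXP-hard to decide whether $\mathrm{VRS}>0$ in an elementary mean–support instance, even when an optimal deterministic decision is supplied.*

*(c) If $\rho$ is not mean–max, it is EXP-hard to decide whether $v_r<\rho(\lambda)$, given an elementary Wasserstein instance and a finitely supported rational law $\lambda$.*

Hardness is under polynomial-time many-one reductions. The reductions use finitely many rational constants that depend on $\rho$, and they never evaluate $\rho$. By the time hierarchy theorem, there is a constant $c>0$ such that no deterministic algorithm solves these problems in time $O(2^{N^c})$.

For comparison, the deterministic problem under CVaR is a mixed-integer linear program of polynomial size (Wiesemann et al. 2014, Mohajerin Esfahani and Kuhn 2018). Its threshold version is therefore in NP.

## 5 Construction of the Hard Instances

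In this section, $\rho$ is not mean–max. Fix integers $1\le\Gamma\le k$. For a distribution $p$ on $\{-1,1\}^k$, let
$$\operatorname{bias}(p):=\max_{1\le|S|\le\Gamma}\big|\mathbb E_{Y\sim p}[\chi_S(Y)]\big| .$$
The bias is zero exactly when $p$ is $\Gamma$-wise independent, meaning that any $\Gamma$ coordinates are independent fair signs. We will make the worst-case risk penalize bias, and then show that avoiding bias is hard.

### 5.1 A perturbation that preserves moments and increases risk

For $\tau>0$ and $0\le d\le\Gamma$, define the signed measure
$$b_d:=2^{-\Gamma}(\delta_\tau-\delta_{-\tau})^{*d}*(\delta_\tau+\delta_{-\tau})^{*(\Gamma-d)} .$$
Thus $b_0$ is the law of $\tau$ times a sum of $\Gamma$ independent signs. A bias of order $d$ will affect the law of the cost through a convolution with $b_d$, which leaves the moments of order less than $d$ unchanged. The main analytic step is to find a perturbation of this kind that $\rho$ must detect.

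**Proposition 2.** *In time polynomial in $k$, one can compute rationals $\tau,c>0$, a law $\nu$ whose support $\mathcal T$ consists of consecutive points of $\tau\mathbb Z$, and rational signed measures $\sigma,\psi_1,\dots,\psi_\Gamma$ such that:*

1. *the masses of $\nu$ have a common denominator bounded by a polynomial in $\Gamma$;*
2. *each $\psi_d$ has total mass zero and satisfies $|\psi_d|\le2^{-k}\nu$ and $\psi_d*b_d=\sigma$;*
3. *for $s\in[-1,1]$, the measure $\mu_s:=\nu*b_0+s\sigma$ is a law with the same mean as $\nu$;*
4. *$\rho(\mu_{s'})-\rho(\mu_s)\ge c\,(s'-s)$ whenever $-1\le s\le s'\le1$.*

The perturbation $\sigma$ moves some mass upward near the top of the distribution. It restores the first $\Gamma$ moments by moving mass in the lower tail, where $\rho$ is less sensitive.

### 5.2 Ambiguity sets that penalize bias

Consider the cost $t+\tau a^\top y$. Here $t$ is a background cost, and $a$ ranges over the budgeted set $\{\|a\|_\infty\le1,\ \|a\|_1\le\Gamma\}$ of Bertsimas and Sim (2004).

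**Proposition 3.** *Let $q\ge0$ be an integer and $\eta>0$ a rational. For either type in Definition 2, one can construct a set $\mathcal D$ of that type and an affine map $\xi\mapsto(t,a,\zeta)\in\mathbb R\times\mathbb R^k\times\mathbb R^q$, in time polynomial in $k$, $q$ and the length of $\eta$, with the following properties.*

1. *For each $S$ with $1\le|S|\le\Gamma$ and each $s\in[-1,1]$, there is $F_{S,s}\in\mathcal D$ under which $t\sim\nu$, $\mathbb E[a]=0$, the vector $\zeta$ is uniform on $\{-1,1\}^q$ and independent of $(t,a)$, and*
$$t+\tau a^\top y\sim\mu_{s\chi_S(y)}\qquad\text{for all }y\in\{-1,1\}^k .$$
2. *If $Y$ is $\Gamma$-wise independent and independent of $\xi$, then $\rho(t+\tau a^\top Y)\le\rho(\mu_0)+\eta$ under every $F\in\mathcal D$.*

The map $s\mapsto\mu_s$ is affine. Choosing the most biased $S$ and $s=\pm1$ therefore gives, for the cost $t+\tau a^\top y$,
$$\mathcal R(p)\ge\rho(\mu_{\operatorname{bias}(p)})\ge\rho(\mu_0)+c\operatorname{bias}(p).\tag{1}$$

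### 5.3 The complexity of bounded independence

**Proposition 4.** *Let $\Lambda\in\mathrm{EXP}$. From an input $w$, one can compute in polynomial time integers $1\le\Gamma\le k$, a rational $\beta\in(0,1]$, and a Boolean circuit with $k$ inputs that recognizes a set $\mathcal Y\subseteq\{-1,1\}^k$, such that:*

1. *if $w\in\Lambda$, some distribution on $\mathcal Y$ is $\Gamma$-wise independent;*
2. *if $w\notin\Lambda$, every distribution on $\mathcal Y$ has bias at least $\beta$.*

### 5.4 Removing the constraints

Let $\mathcal Y\subseteq\{-1,1\}^k$ be given by a circuit, and let $\beta\in(0,1]$ be rational. A binary vector $x$ will consist of a bit $x_0$, vectors $x^+,x^-\in\{0,1\}^k$, and auxiliary bits.

Choose a system $Ax=f$ of $q$ equations with integer data whose binary solutions project onto exactly two kinds of triples $(x_0,x^+,x^-)$:

- the *idle* triple, which is zero;
- the *active* triples, which have $x_0=1$, $x^++x^-=\mathbf 1$ and $x^+-x^-\in\mathcal Y$.

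Such a system has polynomial size, because $w=\mathrm{NAND}(u,v)$ holds exactly when $u+v+2w-z=2$ for some bit $z$. We call a solution idle or active according to its triple.

Apply Proposition 3 with $\eta=c\beta/2$. On the whole cube, define
$$h(x,\xi):=x_0t+(1-x_0)t'+\tau a^\top(x^+-x^-)+M\zeta^\top(Ax-f),\tag{2}$$
where $M$ is the diameter of the support of $\mu_\beta$.

In the mean–support case, $t'$ is an affine function of additional coordinates of $\xi$. They are chosen so that $t'\le_{cx}\mu_\beta$ always holds and $t'\sim\mu_\beta$ is possible (Lemma 3). In the Wasserstein case, we set $t':=t$ and include the equation $x_0=1$ in the system, so there is no idle solution.

**Proposition 5.** *For the cost (2):*

1. *if $\mathcal R(p)<\rho(\mu_\beta)$, then $p$ gives positive probability to active solutions, and the law of $X^+-X^-$ given that $X$ is active has bias less than $\beta$;*
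2. *if some distribution on $\mathcal Y$ is $\Gamma$-wise independent, then $v_r\le\rho(\mu_\beta)-c\beta/2$;*
3. *in the mean–support case, $v_d=\rho(\mu_\beta)$ and every idle solution attains it.*

## 6 Application to Two-Stage and Assignment Problems

### 6.1 Risk-neutral two-stage problems

Delage and Saif (2022, Section 5) minimize the worst-case expectation of
$$c_1^\top x+\min_y\{c_2^\top y: By\ge W(\xi)x+b\},$$
where $W$ is affine and the inner minimum is always finite.

**Corollary 1.** *Consider this model with binary $x$, a polytope $\Xi$, and either a mean–support set or an $\ell_1$-Wasserstein ball. Deciding whether $v_r<0$ is EXP-complete. There are also instances with $\mathcal X=\{0,1\}^n\times\{1\}$ in which every optimal strategy has $2^n$ atoms. Both lower bounds hold with one recourse variable and two recourse constraints.*

On the latter instances, any exact column generation method must generate every feasible decision.

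### 6.2 The assignment problem

**Corollary 2.** *Suppose that $\rho$ is not mean–max. Consider the assignment problem with cost $\sum_{i,j}\xi_{ij}x_{ij}$ and a mean–support set on a polytope. Deciding whether $\mathrm{VRS}>0$ is EXP-hard. There are also instances of size polynomial in $k$, with $\mathrm{VRS}>0$, in which every strategy that improves on $v_d$ uses at least $2^k$ assignments.*

## 7 Conclusions and Future Directions

Among law-invariant convex risk measures, small optimal lotteries for affine costs are guaranteed exactly when risk depends only on the mean and the worst case. There is no intermediate regime: for binary problems, the worst-case number of atoms is either at most $n+1$ or equal to $2^n$. In the second case, the randomized problem is also EXP-hard. General methods for risk-averse randomization must therefore accept limited accuracy or superpolynomial running time, or exploit more structure than a simple feasible set.

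For the expectile used in Appendix A.8, the problem in Theorem 2(c) belongs to EXP, so that bound cannot be strengthened for all $\rho$. The exact complexity for CVaR remains open. Our proofs use convexity and do not cover value-at-risk. It would also be useful to know which ambiguity sets guarantee small supports under CVaR.

## References

Alon N, Goldreich O, Håstad J, Peralta R (1992) Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3(3):289–304.

Althöfer I (1994) On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199:339–355.

Bertsimas D, Sim M (2004) The price of robustness. *Operations Research* 52(1):35–53.

Buchheim C, Kurtz J (2017) Min–max–min robust combinatorial optimization. *Mathematical Programming* 163:1–23.

De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17(3):806–821.

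Delage E, Kuhn D, Wiesemann W (2019) "Dice"-sion making under uncertainty: When can a random decision reduce risk? *Management Science* 65(7):3282–3301.

Delage E, Saif A (2022) The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing* 34(1):333–353. Numbering refers to the version of October 2020.

Feigenbaum J, Koller D, Shor P (1995) A game-theoretic classification of interactive complexity classes. *Proceedings of the 10th Structure in Complexity Theory Conference*, 227–237.

Föllmer H, Schied A (2016) *Stochastic Finance*, 4th ed. (De Gruyter).

Fortnow L, Impagliazzo R, Kabanets V, Umans C (2008) On the complexity of succinct zero-sum games. *Computational Complexity* 17(3):353–376.

Fortnow L, Lund C (1993) Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science* 113(1):55–73.

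Gangwani B, Sinha A (2026) Data-driven games with coherent risk measures. arXiv:2605.19302.

Jouini E, Schachermayer W, Touzi N (2006) Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics* 9:49–71.

Kawase Y, Sumita H (2019) Randomized strategies for robust combinatorial optimization. *Proceedings of AAAI*. arXiv:1805.07809.

Kusuoka S (2001) On law invariant coherent risk measures. *Advances in Mathematical Economics* 3:83–95.

Manne AS (1960) Linear programming and sequential decisions. *Management Science* 6(3):259–267.

Mastin A, Jaillet P, Chin S (2015) Randomized minmax regret for combinatorial optimization under uncertainty. *Algorithms and Computation*, 491–501.

Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16(3):671–677.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming* 171:115–166.

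Sadana U, Delage E (2020) The value of randomized strategies in distributionally robust risk averse network interdiction games. arXiv:2003.07915.

Špalek R (2008) A dual polynomial for OR. arXiv:0803.4516.

Wiesemann W, Kuhn D, Sim M (2014) Distributionally robust convex optimization. *Operations Research* 62(6):1358–1376.

## A Proofs

Let $\mathcal G$ be the set of continuous, concave, nondecreasing functions $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Write $g'$ for the right derivative, and $Q_\lambda$ for the nonincreasing quantile function of $\lambda$. We use the representation
$$\rho(\lambda)=\sup_{g\in\mathcal G}\{\rho_g(\lambda)-\gamma(g)\},\qquad\rho_g(\lambda):=\int_0^1Q_\lambda(v)g'(v)\,dv,\tag{3}$$
which holds for some $\gamma:\mathcal G\to[0,\infty]$ (Föllmer and Schied 2016, Sections 4.5–4.6; Jouini et al. 2006). We call $g$ an *$e$-maximizer* for $\lambda$ if it attains the supremum to within $e$.

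Each $\rho_g$ is a mixture of CVaRs. Hence $\rho$ is monotone in the convex and increasing convex orders. We also have
$$\rho_g(\lambda)-\rho_g(\lambda')=\int_{\mathbb R}\big[g(\bar\lambda(t))-g(\bar\lambda'(t))\big]dt,\tag{4}$$
so $\rho_g$ is concave under mixtures of laws. Finally, concavity of $g$ gives, for $v>0$,
$$0\le g'(v)\le1/v,\qquad g(w)-g(v)\le(w-v)^+/v.\tag{5}$$

### A.1 Proof of Proposition 1

Let $X=(X_1,X_2)\sim p$, where $X_1$ is the integer part. Put $X':=(X_1,\mathbb E[X_2\mid X_1])$. This is feasible because the slices of $\mathcal X$ are convex. For every $F$ and every increasing convex $\phi$, Jensen's inequality gives $\mathbb E\,\phi(h(X',\xi))\le\mathbb E\,\phi(h(X,\xi))$. So $X'$ is at least as good as $X$.

Strategies with one atom per integer vector are described by finitely many weights and locations, which range over a compact set. For fixed $F$ and $g$, the value of $\rho_g$ is continuous in these parameters, by (4) and dominated convergence. By (3), $\mathcal R$ is lower semicontinuous in them, so it attains its minimum. ∎

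### A.2 Proof of Proposition 2

**Lemma 1.** *If $\rho$ is not mean–max, there are rationals $\varepsilon,\kappa>0$ and $u\in(0,1/2)$, and a finitely supported law $\lambda_0$ on $\varepsilon\mathbb Z$ with rational masses, such that every $10\varepsilon$-maximizer $g$ for $\lambda_0$ satisfies $g'(u)-g'(1-u)\ge\kappa$.*

*Proof.* Choose $\lambda,\lambda'$ with equal means and equal essential suprema such that $\Delta:=\rho(\lambda)-\rho(\lambda')>0$. The function $D:=Q_\lambda-Q_{\lambda'}$ has integral zero, tends to zero as $v\downarrow0$, and is bounded in absolute value by some $B>0$.

Let $g$ be a $\Delta/2$-maximizer for $\lambda$. Since $\rho_g(\lambda')-\gamma(g)\le\rho(\lambda')$, we have $\rho_g(\lambda)-\rho_g(\lambda')\ge\Delta/2$. For $u<1/2$, (5) gives $g'(1-u)\le2$. Splitting the integral at $u$ and $1-u$ yields
$$\frac\Delta2\le\int_0^1D(v)\big(g'(v)-g'(1-u)\big)dv\le\sup_{0<v<u}|D(v)|+B\big(g'(u)-g'(1-u)\big)+2Bu .$$
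Choose a rational $u$ for which the first and last terms sum to at most $\Delta/4$. Choose a positive rational $\kappa\le\Delta/(4B)$. The desired inequality then holds for every $\Delta/2$-maximizer for $\lambda$.

Now round the values of $\lambda$ to a fine rational grid. This changes each $\rho_g$ by at most the mesh. Next, replace the finitely many positive masses by nearby positive rationals that sum to one. By (4) and (5), this change is also small uniformly in $g$. We obtain $\lambda_0$ with $|\rho_g(\lambda_0)-\rho_g(\lambda)|\le\Delta/8$ for all $g$, and hence $|\rho(\lambda_0)-\rho(\lambda)|\le\Delta/8$.

Take $\varepsilon\le\Delta/40$ such that the mesh is an integer multiple of $\varepsilon$. Every $10\varepsilon$-maximizer for $\lambda_0$ is then a $\Delta/2$-maximizer for $\lambda$. ∎

**Lemma 2.** *For integers $L,\Gamma\ge1$, let $w_0,\dots,w_\Gamma$ be the Lagrange coefficients for which $P(1)=\sum_jw_jP(-Lj^2)$ for all polynomials $P$ of degree at most $\Gamma$. Then $\sum_j|w_j|\le e^{2/L}(1+4/L)$.*

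*Proof.* We have
$$w_j=\prod_{0\le i\le\Gamma,\ i\ne j}\frac{1+Li^2}{L(i^2-j^2)} .$$
Thus $w_0=\prod_{i=1}^\Gamma(1+1/(Li^2))\le e^{2/L}$. For $j\ge1$,
$$|w_j|\le\frac{e^{2/L}}{Lj^2}\prod_{1\le i\le\Gamma,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{e^{2/L}}{Lj^2}\cdot\frac{2(\Gamma!)^2}{(\Gamma-j)!\,(\Gamma+j)!}\le\frac{2e^{2/L}}{Lj^2}.$$
Summing over $j$ proves the claim. ∎

We now prove the proposition.

*Step 1: the law $\nu$.* Take $\lambda_0,\varepsilon,\kappa,u$ from Lemma 1. By Lemma 2, fix $L$, independently of $\Gamma$, so that $\sum_j|w_j|\le1+\kappa/4$. Let $m_-$ and $m_+$ be the smallest and largest atoms of $\lambda_0$, and let $p_+$ be the mass of $m_+$. Set
$$\tau:=\frac\varepsilon{4\Gamma},\qquad t_+:=m_++\varepsilon,\qquad t_0:=m_--2\varepsilon,\qquad t_j:=t_0-Lj^2(t_+-t_0)\quad(1\le j\le\Gamma).$$
The points $t_+,t_0,\dots,t_\Gamma$ all lie in $4\tau\mathbb Z$. Let $\mathcal T:=\tau\mathbb Z\cap[t_\Gamma,t_++4\tau]$, which has $O(\Gamma^3)$ points, and let $U$ be uniform on $\mathcal T$.

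Let $\theta$ be the largest reciprocal of a positive integer with $\theta<u$ and $\theta(m_+-t_\Gamma)\le\varepsilon p_+$. Then $1/\theta=O(\Gamma^2)$. The law
$$\nu:=(1-\theta)\lambda_0+\theta U$$
satisfies property 1.

*Step 2: the perturbation.* For a scale $\bar s>0$ to be chosen, let
$$\sigma:=\bar s\Big[(\delta_{t_++4\tau}-\delta_{t_+})-\sum_{j=0}^\Gamma w_j(\delta_{t_j+4\tau}-\delta_{t_j})\Big].$$
The affine map that sends $0$ to $t_0$ and $1$ to $t_+$ sends $-Lj^2$ to $t_j$. Hence $\sigma$ annihilates all polynomials of degree at most $\Gamma$.

Identify a finitely supported measure on $\tau\mathbb Z$ with the Laurent polynomial whose coefficient of $z^i$ is the mass at $i\tau$. Then $\sigma$ is a Laurent polynomial in $z^4$, and its vanishing moments make it divisible by $(z^4-1)^{\Gamma+1}$. Also
$$b_d=(2z)^{-\Gamma}(z^2-1)^d(z^2+1)^{\Gamma-d}.$$
Therefore $\psi_d:=\sigma/b_d$ is a Laurent polynomial that vanishes at $z=1$. The extreme exponents of $b_d$ are $\pm\Gamma$, so $\psi_d$ is supported on $\mathcal T$.

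Choose $\bar s$ so that the largest absolute mass among all the $\psi_d$ equals $2^{-k}\theta/|\mathcal T|$. This gives property 2. All these calculations involve polynomially many rationals of polynomial length.

Since $|b_1|\le b_0$, we have $|\sigma|\le\theta\,U*b_0$. For $|s|\le1$, it follows that
$$\mu_s=(1-\theta)\,\lambda_0*b_0+\theta\lambda_s',\tag{6}$$
where $\lambda_s'$ is a law on $[t_\Gamma-\varepsilon,m_++3\varepsilon]$. Both $b_0$ and $\sigma$ have first moment zero, so property 3 holds.

*Step 3: near-maximizers for $\mu_s$.* We claim that
$$|\rho_g(\mu_s)-\rho_g(\lambda_0)|\le4\varepsilon\qquad\text{for all }g\in\mathcal G,\ |s|\le1.\tag{7}$$
The law $b_0$ is supported on $[-\varepsilon/4,\varepsilon/4]$. By (6), $\mu_s$ is stochastically dominated by $(1-\theta)\lambda_0+\theta\delta_{m_+}$ shifted upward by $3\varepsilon$. Before the shift, the survival function of this mixture exceeds $\bar\lambda_0$ by at most $\theta$. It does so only on $[m_-,m_+)$, where $\bar\lambda_0\ge p_+$. By (4) and (5),
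$$\rho_g(\mu_s)\le\rho_g(\lambda_0)+3\varepsilon+\theta(m_+-m_-)/p_+\le\rho_g(\lambda_0)+4\varepsilon.$$
In the other direction, concavity under mixtures and $\rho_g(\lambda_0)\le m_+$ give
$$\rho_g(\mu_s)\ge(1-\theta)(\rho_g(\lambda_0)-\varepsilon)+\theta(t_\Gamma-\varepsilon)\ge\rho_g(\lambda_0)-2\varepsilon.$$
This proves (7). Consequently, for $e\le2\varepsilon$, every $e$-maximizer for $\mu_s$ is a $10\varepsilon$-maximizer for $\lambda_0$, and Lemma 1 applies to it.

*Step 4: the increase in risk.* Let $s<s'$, and let $g$ be an $e$-maximizer for $\mu_s$ with $0<e\le2\varepsilon$. The difference $\bar\mu_{s'}-\bar\mu_s$ vanishes outside the following disjoint intervals.

- On $[t_+,t_++4\tau)$, it equals $\bar s(s'-s)$. By (6), both survival functions are at most $\theta<u$ there.
- On $[t_j,t_j+4\tau)$, it equals $-\bar s(s'-s)w_j$. By (6), both survival functions are at least $1-\theta>1-u$ there.

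By (4), concavity of $g$, and $0\le g'(1-u)\le2$,
$$\rho_g(\mu_{s'})-\rho_g(\mu_s)\ge4\tau\bar s(s'-s)\Big(g'(u)-g'(1-u)\sum_j|w_j|\Big)\ge2\tau\bar s\kappa\,(s'-s).$$
With $c:=2\tau\bar s\kappa$, (3) gives $\rho(\mu_{s'})\ge\rho(\mu_s)-e+c(s'-s)$. Letting $e\downarrow0$ proves property 4. ∎

### A.3 Proof of Proposition 3

**Lemma 3.** *Let $\lambda$ be a law on $\{\underline t,\underline t+\tau,\dots,\underline t+K\tau\}$. Let $\omega\in[0,1]^K$ be random with $\mathbb E[\omega_j]=\lambda([\underline t+j\tau,\infty))$ for all $j$. Then $\underline t+\tau\sum_j\omega_j\le_{cx}\lambda$. Equality in law holds for $\omega_j=\mathbf 1\{Z\ge\underline t+j\tau\}$ with $Z\sim\lambda$.*

*Proof.* The last claim is immediate. For the first, normalize to $\underline t=0$ and $\tau=1$. The means agree. For an integer $0\le i\le K$,
$$\mathbb E\Big(\sum_j\omega_j-i\Big)^+\le\sum_{j>i}\mathbb E[\omega_j]=\mathbb E(Z-i)^+ .$$
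The leftmost expression is convex in $i$, and the rightmost is affine between integers. The inequality between them thus extends to all real $i\in[0,K]$, and outside this interval they are equal. This characterizes the convex order. ∎

Let $\xi=(\omega,a^+,a^-,\zeta)$, where $\omega$ lies in a box specified below and
$$a^\pm\in[0,1]^k,\qquad\sum_i(a_i^++a_i^-)\le\Gamma,\qquad\zeta\in[-1,1]^q.$$
Put $a:=a^+-a^-$. Then $a$ lies in the budgeted set. The vertex set $\mathcal V$ of that set consists of the vectors in $\{-1,0,1\}^k$ with exactly $\Gamma$ nonzero entries.

*The test distributions.* Let $\pi_S\ge2^{-k}$ be the fraction of vectors in $\mathcal V$ whose support contains $S$. Give $(t,a)\in\mathcal T\times\mathcal V$ the mass
$$\frac1{|\mathcal V|}\Big(\nu(t)+\frac s{\pi_S}\,\psi_{|S|}(t)\,\chi_S(a)\Big).$$
These masses are nonnegative by Proposition 2. The marginal of $t$ is $\nu$, because $\chi_S$ sums to zero over $\mathcal V$. The marginal of $a$ is uniform, because $\psi_{|S|}$ has total mass zero. Let $a^\pm$ be the positive and negative parts of $a$, and draw $\zeta$ independently and uniformly from $\{-1,1\}^q$.

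For $y\in\{-1,1\}^k$, conditioning on the support of $a$ and multiplying over coordinates gives
$$\frac1{|\mathcal V|}\sum_{a\in\mathcal V}\delta_{\tau a^\top y}=b_0,\qquad\frac1{|\mathcal V|}\sum_{a\in\mathcal V}\chi_S(a)\,\delta_{\tau a^\top y}=\pi_S\,\chi_S(y)\,b_{|S|}.$$
Hence $t+\tau a^\top y$ has law $\nu*b_0+s\chi_S(y)\sigma$, as required.

*A bound for independent strategies.* Let $Y$ be $\Gamma$-wise independent and $\phi$ convex. For fixed $t$, the function $a\mapsto\mathbb E\,\phi(t+\tau a^\top Y)$ is convex. At every point of $\mathcal V$, it equals $\int\phi(t+v)\,b_0(dv)$. So if $t$ has law $\nu_F$ under $F$, then
$$t+\tau a^\top Y\le_{cx}\nu_F*b_0 .$$
It remains to choose $\mathcal D$ so that it contains the test distributions and $\rho(\nu_F*b_0)\le\rho(\mu_0)+\eta$ for all $F\in\mathcal D$.

*Mean–support sets.* Encode $t$ by $\omega$ as in Lemma 3, with $\lambda=\nu$. Prescribe in addition $\mathbb E[a_i^\pm]=\Gamma/(2k)$ and $\mathbb E[\zeta]=0$. The test distributions, with $\omega$ given by the indicators in Lemma 3, have these means. For every $F\in\mathcal D$ we have $\nu_F\le_{cx}\nu$, so $\rho(\nu_F*b_0)\le\rho(\mu_0)$.

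*Wasserstein balls.* Let $\omega\in[H\min\mathcal T,H\max\mathcal T]$ be a scalar and put $t:=\omega/H$, for a constant $H>0$. Center the ball at the distribution with $t\sim\nu$, $a^\pm=0$ and $\zeta=0$. By Proposition 2, this is the empirical distribution of polynomially many points. Use the radius $\Gamma+q$. The ball then contains every test distribution.

For $F$ in the ball, the law $\lambda:=\nu_F*b_0$ is within Wasserstein distance $(\Gamma+q)/H$ of $\mu_0$. That is, $\int|\bar\lambda-\bar\mu_0|\le(\Gamma+q)/H$. Moreover, $\lambda$ has no mass above the top atom of $\mu_0$, whose mass is $p^*:=2^{-\Gamma}\nu(\max\mathcal T)>0$. By (3)–(5),
$$\rho(\lambda)\le\rho(\mu_0)+\frac{\Gamma+q}{Hp^*}.$$
Take $H:=(\Gamma+q)/(\eta p^*)$. ∎

### A.4 Proof of Proposition 4

*Step 1: a game against fair coins.* Fortnow and Lund (1993) prove that every language in EXP has a public-coin interactive proof whose verifier uses polynomial space and exponential time. Taking the verifier's configurations as states gives the following game.

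A state is a string in $\{-1,1\}^r$, with $r$ polynomial in $|w|$. It includes a clock in $\{0,\dots,T\}$, where $T<2^r$, and the initial state $z^0$ has clock $0$. At each step, the prover chooses a bit and then a fair coin is tossed. The next state is a polynomial-time function of $w$, the current state and these two bits, and its clock is one higher. States with clock $T$ are *terminal*, and each is accepting or rejecting. We take $T+1$ to be a power of two and extend the rules to malformed configurations, so that every string is a state.

Let $V(z)$ be the largest probability of acceptance that the prover can achieve from $z$. Then $V(z^0)\ge2/3$ if $w\in\Lambda$, and $V(z^0)\le1/3$ otherwise. We declare both successors of a terminal state to be $z^0$.

*Step 2: a marginal problem.* Let $R_0$ consist of the quadruples of states $(z^1,z^2,z^3,z^4)$ such that:

- for some bit of the prover, $z^2$ and $z^3$ are the two successors of $z^1$, in either order;
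- if $z^1$ is rejecting, then $z^4$ is accepting.

Let $R$ consist of the quintuples $(z^1,\dots,z^5)$ such that either $z^5=\mathbf 1$ and $(z^1,\dots,z^4)\in R_0$, or $z^5\ne\mathbf 1$ and $z^1=z^2=z^3=z^4$. Membership in $R$ is decidable in polynomial time.

Suppose that $w\in\Lambda$. We construct a distribution on $R$ with five uniform marginals. Fix an optimal prover whose bit depends only on the state. Let $\pi$ be the law of the state at a uniformly random time in $\{0,\dots,T\}$.

Draw $z^1\sim\pi$, and let $z^2,z^3$ be its successors in random order. Each has law $\pi$, because taking one step shifts time cyclically. Accepting states have at least as much $\pi$-mass as rejecting states. We can therefore couple $z^4\sim\pi$ with $z^1$ so that the quadruple lies in $R_0$.

Now draw $z^5$ uniformly. If $z^5=\mathbf 1$, use this quadruple. Otherwise, draw a common value $z^1=\dots=z^4$ with probabilities $2^{-r}(1-\pi(z))/(1-2^{-r})$. All five marginals are then uniform.

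Suppose instead that $w\notin\Lambda$. Put $\epsilon:=1/(6(T+1))$ and $\Phi(z):=V(z)-\epsilon\cdot\mathrm{clock}(z)$, so that $|\Phi|\le1$. Let $I$ be the indicator of the accepting states, and define
$$G:=\Phi(z^1)-\tfrac12\Phi(z^2)-\tfrac12\Phi(z^3)+\tfrac12I(z^4)-\tfrac12I(z^1).$$
Then $G=0$ when the four states coincide. On $R_0$ we have $G\ge\epsilon$, by the following cases.

- If $z^1$ is not terminal, then $V(z^1)\ge(V(z^2)+V(z^3))/2$, the clock advances by one, and $I(z^1)=0$.
- If $z^1$ is accepting, then $G\ge1-\epsilon T-\frac13-\frac12=\epsilon$.
- If $z^1$ is rejecting, then $G\ge-\epsilon T-\frac13+\frac12=\epsilon$.

Consider a distribution on $R$ whose marginals are all within $\ell_1$-distance $\vartheta$ of uniform. Uniform marginals would give $\mathbb E[G]=0$, so $\mathbb E[G]\le3\vartheta$. On the other hand, $\mathbb E[G]\ge\epsilon\,\mathbb P(z^5=\mathbf 1)\ge\epsilon(2^{-r}-\vartheta)$. Hence
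$$\vartheta\ge\epsilon\,2^{-r}/4.\tag{8}$$

*Step 3: from uniform marginals to bounded independence.* Alon et al. (1992) construct, in time polynomial in $r$, a list $g_1,\dots,g_l\in\mathbb F_2^r$ with the following property. For each nonzero $v\in\mathbb F_2^r$, the set $C(v):=\{i:\langle v,g_i\rangle=1\}$ has between $2l/5$ and $3l/5$ elements.

Define a group homomorphism $\Psi:\{-1,1\}^l\to\{-1,1\}^r$ by $\Psi(y)_j:=\prod_{i:(g_i)_j=1}y_i$. Identifying $v$ with its support, we have $\chi_v\circ\Psi=\chi_{C(v)}$. Since $C(v)\ne\emptyset$ for $v\ne0$, the map $\Psi$ is onto. Every character of $\{-1,1\}^l$ other than the $\chi_{C(v)}$ is nontrivial on the kernel, and so averages to zero on each fiber.

Set $k:=5l$, $\Gamma:=\lfloor3l/5\rfloor$, $\beta:=\epsilon\,4^{-r}/4$, and
$$\mathcal Y:=\{(y^1,\dots,y^5):(\Psi(y^1),\dots,\Psi(y^5))\in R\}.$$

If $w\in\Lambda$, draw $(z^1,\dots,z^5)\in R$ with uniform marginals. Then draw each $y^j$ uniformly from $\Psi^{-1}(z^j)$, conditionally independently. Let $S=(S_1,\dots,S_5)$ satisfy $1\le|S|\le\Gamma$. The mean of $\chi_S$ is zero unless each $S_j$ equals some $C(v_j)$. In that case exactly one $v_j$ is nonzero, since two would give $|S|\ge4l/5>\Gamma$. The mean is then $\mathbb E[\chi_{v_j}(z^j)]=0$. So the distribution is $\Gamma$-wise independent.

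If $w\notin\Lambda$, let $p$ be any distribution on $\mathcal Y$. Since $1\le|C(v)|\le\Gamma$ for $v\ne0$, every nontrivial character of each $\Psi(y^j)$ has mean at most $\operatorname{bias}(p)$ in absolute value. By Fourier inversion, the law of $\Psi(y^j)$ is within $\ell_1$-distance $2^r\operatorname{bias}(p)$ of uniform. Now (8) gives $\operatorname{bias}(p)\ge\beta$. ∎

### A.5 Proof of Proposition 5

For part 1, suppose that active solutions have probability zero, or that the conditional law of $Y:=X^+-X^-$ has bias at least $\beta$. In the second case, choose $S$ and $s\in[-1,1]$ with
$$s\,\mathbb E[\chi_S(Y)\mid X\text{ active}]=\beta.$$
In the first case, choose them arbitrarily. Use $F_{S,s}$, extended in the mean–support case by an independent $t'\sim\mu_\beta$.

Given that $X$ is active, the cost has law $\mu_\beta$. The cost of an idle solution also has law $\mu_\beta$.

Any other $x$ has a nonzero integer residual $e_i=(Ax-f)_i$. Let $m$ be the common mean of $\nu$ and $\mu_\beta$. Since $\mathbb E[a]=0$,
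$$\mathbb E[h(x,\xi)\mid\zeta_i]=m+Me_i\zeta_i .$$
By Jensen's inequality, the cost of $x$ dominates $m+M\zeta_i$ in convex order. This in turn dominates every law with mean $m$ on $[m-M,m+M]$, including $\mu_\beta$.

The convex order is preserved by mixtures. Thus the cost under $p$ dominates $\mu_\beta$, and $\mathcal R(p)\ge\rho(\mu_\beta)$.

For part 2, lift the $\Gamma$-wise independent distribution to active solutions. Their cost is $t+\tau a^\top Y$. Propositions 3 and 2 give
$$v_r\le\rho(\mu_0)+c\beta/2\le\rho(\mu_\beta)-c\beta/2 .$$

For part 3, a point mass has bias $1\ge\beta$, so part 1 gives $v_d\ge\rho(\mu_\beta)$. An idle solution has cost $t'\le_{cx}\mu_\beta$ under every $F\in\mathcal D$, so it attains this bound. ∎

### A.6 Proof of Theorem 1

(a) If $\rho$ is mean–max and $Z$ has mean $m$ and essential supremum $\bar m$, then
$$\rho(Z)=\rho\big(\tfrac12\delta_{2m-\bar m}+\tfrac12\delta_{\bar m}\big).\tag{9}$$
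The right side is nondecreasing in $\bar m$ by the convex order, and nondecreasing in $m$ by monotonicity.

Take a finitely supported optimal $p$ from Proposition 1. By Carathéodory's theorem, some $p'$ on at most $n+1$ of its atoms has the same mean vector. Under each $F$, the cost under $p'$ has the same mean as under $p$, and its essential supremum is no larger. So $p'$ is optimal.

(b) Apply Proposition 3 with $k=\Gamma=n$, $q=0$ and $\eta=c\,2^{-n-2}$. Use the cost $t+\tau a^\top y$ with $y=2x-\mathbf 1$. The uniform strategy shows that $v_r\le\rho(\mu_0)+\eta$. By (1), every optimal $p$ has $\operatorname{bias}(p)<2^{-n}$. For every $y$, Fourier inversion then gives
$$p(y)=2^{-n}\Big(1+\sum_{S\ne\emptyset}\mathbb E_p[\chi_S]\,\chi_S(y)\Big)>0.\tag{10}$$

(c) Use Section 5.4 with $\mathcal Y=\{-1,1\}^k$, $\Gamma=k$, $\beta=2^{-k}$ and the equations $x_i^++x_i^-=x_0$. No auxiliary bits are needed, so $n=2k+1$. By Proposition 5, $\mathrm{VRS}>0$, and every $p$ with $\mathcal R(p)<v_d$ has conditional bias below $2^{-k}$. As in (10), it charges all $2^k$ active solutions. ∎

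### A.7 Proof of Theorem 2

(a) The mean cost of each decision is the same under all $F\in\mathcal D$. Given $p$, let $x$ be an atom of $p$ with the smallest mean cost. Under each $F$, both the mean and the essential supremum of the cost of $x$ are at most those under $p$. By the monotonicity of (9), $\mathcal R(\delta_x)\le\mathcal R(p)$.

(b) and (c) Let $\Lambda\in\mathrm{EXP}$. Apply Proposition 4 to $w$, and then build the instance of Section 5.4. This takes polynomial time, and the instance is elementary. By Proposition 5,
$$v_r<\rho(\mu_\beta)\quad\Longleftrightarrow\quad w\in\Lambda.$$
This proves (c), with $\lambda=\mu_\beta$. In the mean–support case, $v_d=\rho(\mu_\beta)$, and an idle solution is found by evaluating the circuit. This proves (b). ∎

### A.8 Proof of Corollary 1

The recourse value is convex in $\xi$. The problem is therefore a linear program with one column per decision and one row per vertex of the relevant support polytopes (Delage and Saif 2022, Sections 5.1, 5.2 and 5.4). This program can be written down and solved in exponential time, which proves membership in EXP.

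For the lower bounds, let $\ell(z):=\max\{z,2z\}$, and let $\rho(Z)$ be the unique $v$ with $\mathbb E\,\ell(Z-v)=0$. This expectile is a law-invariant convex risk measure. It takes the value $1/3$ at $\frac12\delta_{-1}+\frac12\delta_1$ and the value $1/4$ at $\frac23\delta_{-1/2}+\frac13\delta_1$, so it is not mean–max. Its value at a finitely supported rational law is rational and computable in polynomial time.

Given an elementary instance and a rational $v$, consider the recourse cost
$$\ell(h(x,\xi)-v)=\min\{y: y\ge h(x,\xi)-v,\ \ y\ge2(h(x,\xi)-v)\}.$$
It has the required form once we add a first-stage variable fixed to $1$. Let $\mathcal E(p)$ be its worst-case expectation. The slopes of $\ell$ are $1$ and $2$, so $\mathcal E(p)$ lies between $\mathcal R(p)-v$ and $2(\mathcal R(p)-v)$.

For the instances of Theorem 2, take $v=\rho(\mu_\beta)$. Then $\min_p\mathcal E(p)<0$ exactly when $w\in\Lambda$.

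For the instances of Theorem 1(b), take $v=\rho(\mu_0)$. The uniform strategy has $\mathcal E\le2\eta$. By (1), every minimizer $p$ satisfies $c\operatorname{bias}(p)\le\mathcal E(p)\le2\eta<c\,2^{-n}$, so (10) applies. ∎

### A.9 Proof of Corollary 2

Take an elementary mean–support instance with $\xi\in\mathbb R^m$, and write $h(x,\xi)=h_0(\xi)+\sum_{i=1}^nh_i(\xi)x_i$. Build a cost matrix of order $2n+m+1$ as follows.

- For $i=1,\dots,n$, the $i$th $2\times2$ diagonal block has $h_i(\xi)$ in its upper right entry and zeros elsewhere.
- One remaining diagonal entry is $h_0(\xi)$, and the others are zero.
- Every other entry is a large constant $K$. To $m$ of these entries, add $\xi_1,\dots,\xi_m$, respectively.

The map from $\xi$ to this matrix is affine and injective. It therefore carries $\mathcal D$ onto a mean–support set on an explicitly described polytope.

Assignments that avoid the large entries correspond to vectors $x\in\{0,1\}^n$ and cost $h(x,\xi)$. For a sufficiently large $K$ of polynomial length, every other assignment costs more than all of these in every scenario. Replacing such assignments by the one for $x=0$ increases neither the risk of a strategy nor its number of atoms. Hence $v_d$ and $v_r$ are unchanged, and the claims follow from Theorems 2(b) and 1(c). ∎
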